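# Exact Farkas Lemmas with Multiplier Functions of Optimal Regularity for DC Programs

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how regular the multiplier of a nonconvex Farkas lemma can be when it depends on the point and no error term is allowed. The data have Hölder order $s>1$ on $\mathbb R^n$, the integer order $k+1$ meaning $C^{k,1}$. The cone constraint is assumed nondegenerate at the feasible points where the inequality is tight. We obtain multiplier functions of order $s-1$, $\min\{s-1,s/2,2\}$ or $\min\{s-1,1\}$, according to the way in which strict complementarity holds or fails. No second-order condition is needed, and all three exponents are optimal for $n\ge4$. In particular, if $f,g,h$ are $C^{3,1}$ functions and $h$ is convex with a Slater point, then $f-g\ge0$ on $\{h\le0\}$ if and only if $f-g+\lambda h\ge0$ on $\mathbb R^n$ for some nonnegative $C^{1,1}$ function $\lambda$. For $n\ge 4$, a $C^2$ multiplier may fail to exist even for polynomial data. Strong duality results for DC programs are derived.

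*Keywords:* Generalized Farkas lemmas, DC programs, S-lemma, multiplier functions, Lagrange duality, Fefferman-Phong theorem

*2020 Mathematics Subject Classification:* 90C26, 90C46, 49N15, 26B35

## 1. Introduction

A Farkas-type result replaces an implication between inequalities by a single inequality that contains a multiplier (see [4] and references therein). Constant multipliers are available for convex systems under constraint qualifications, for one quadratic constraint by the S-lemma [16], and for some other structured problems [19]. For a general DC function (difference of two convex functions) they do not exist.

Dinh, Vallet and Nghia [5] studied the implication

$$\text{(F1)}\qquad h(x)\in-S\ \Longrightarrow\ f(x)-g(x)\ge\alpha,$$

where $f,g$ are convex, $S$ is a closed convex cone and $h$ is $S$-convex. Under a closedness condition (CC), they characterized it by multipliers that depend on a slope of $g$. They also gave a form in which the multiplier depends on the point: for every $\epsilon>0$ and every $x$, some $\lambda\in S^+$ satisfies $f(x)-g(x)+\lambda h(x)\ge\alpha-\epsilon$ [5, Theorem 4.2, (F4)]. This leads to an inf-sup formula for the value of a DC program, but it does not relate the multipliers at different points.

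We are concerned with the exact form of this statement,

$$\text{(MF)}\qquad \lambda(x)\in S^+\quad\text{and}\quad f(x)-g(x)+\lambda(x)h(x)\ge\alpha\qquad\text{for all }x,$$

in which $\lambda$ should be as regular as possible. A continuous solution of (MF) extends the Karush-Kuhn-Tucker (KKT) multipliers to a certificate of global optimality.

If an error $\epsilon>0$ is allowed, a partition of unity gives a $C^\infty$ multiplier, and Putinar's theorem [17] gives a polynomial one for Archimedean polynomial systems. Exact representations with sums of squares are known for polynomials [14, 15] and for definable smooth functions [6]. They assume linear independence, strict complementarity and second-order sufficiency at every minimizer. Other versions multiply the objective by an additional factor [10]. Polynomial multipliers in the S-lemma are examined in [13], and general criteria for smooth selections are given in [8]. To our knowledge, the regularity that can be guaranteed in (MF) has not been determined.

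We determine it for data of Hölder order $s>1$ on $\mathbb R^n$, when the constraint is nondegenerate at the feasible points where $f-g=\alpha$. For finitely many inequalities, nondegeneracy means that the active gradients are linearly independent, and the answer is the following (Theorems 4.4 and 4.5).

| Active constraints with zero KKT multiplier, at each such point | Order of $\lambda$ (optimal for $n\ge4$) |
|---|---|
| none | $s-1$ |
| at most one | $\min\{s-1,\ s/2,\ 2\}$ |
| any number | $\min\{s-1,\ 1\}$ |

The theorem is proved for general cones and covers semidefinite constraints. The minimizers need not be isolated, and nothing is assumed about second derivatives.

The main result is the second line, which applies to every single convex constraint with a Slater point. It is an analogue for multipliers of the theorem of Fefferman and Phong [9] (see also [12]), by which a nonnegative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions. We borrow their method of localizing at a variable scale and then eliminating a variable. The boundary forces a second, anisotropic scale, on which the multiplier has to be made independent of the normal variable. This is achieved by a double induction and by Lemma 4.1. The first line of the table is elementary. The third comes from a projection formula of the kind used for augmented Lagrangians and exact penalties [7, 18].

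The paper is arranged as follows. Section 2 collects tools on Hölder classes. Section 3 deals with constraint qualifications and shows that (CC) does not suffice for continuous multipliers. Section 4 contains the Farkas lemmas and the optimality of the exponents. Duality results are given in Section 5.

## 2. Preliminaries

For a closed convex cone $S$, we denote its dual cone by $S^+$ and write $\lambda h$ for $\langle\lambda,h\rangle$. Except in Proposition 3.1, $S\subset\mathbb R^m$, the maps $f,g,h$ are defined on $\mathbb R^n$, and

$$A:=h^{-1}(-S),\qquad \varphi:=f-g-\alpha .$$

A **contact point** is a point of $A$ at which $\varphi=0$. A **multiplier function** is a solution of (MF). We put $t^\pm=\max\{\pm t,0\}$. A **cube** is a set $(-R,R)^N$.

For $s>0$, write $s=k+\theta$ with $k$ an integer and $0<\theta\le1$. On an open convex set $U$, let $\|u\|_{s,U}$ be the maximum of the sup norms of the derivatives of $u$ of order at most $k$ and of the $\theta$-Hölder constants of those of order $k$. We say that $u$ is of class $\mathrm{Lip}^s$ if this norm is finite near every point. Thus $\mathrm{Lip}^1$, $\mathrm{Lip}^2$ and $\mathrm{Lip}^4$ are the local classes $C^{0,1}$, $C^{1,1}$ and $C^{3,1}$.

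For $s\ge2$, every $u\in\mathrm{Lip}^s$ on $\mathbb R^n$ is a difference of convex $\mathrm{Lip}^s$ functions. Indeed, $u+\chi(|x|^2)$ is convex for a smooth convex $\chi$ that increases fast enough.

For $s\ge1$, the class $\mathrm{Lip}^s$ is stable under products and compositions. For $s>1$, the inverse and implicit function theorems hold in it, with uniform bounds. We use the following form.

**(IF)** Let $p>1$. Suppose that $G_j$ is bounded in $\mathrm{Lip}^p$ near $0\in\mathbb R\times\mathbb R^N$ and converges in $C^1$ to $G$, where $G(0)=0$ and $\partial_1G(0)\neq0$. Then, for large $j$, there are functions $\xi_j$, bounded in $\mathrm{Lip}^p$ on a fixed cube, with $G_j(\xi_j(z),z)=0$ and $\xi_j(0)\to0$.

The next lemma is a standard variant of Glaeser's inequality [11].

**Lemma 2.1.** *Let $1<r\le2$, let $Q$ be a cube, and let $\sigma\ge0$ satisfy $\|\sigma\|_{r,Q}\le M$. Then $|\nabla\sigma|\le C\sigma^{1-1/r}$ on $\frac12Q$, and $\sigma^{1/r}$ is $C$-Lipschitz there. The constant $C$ depends only on $r,M,Q$.*

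*Proof.* For $z\in\frac12Q$ and $u>0$ below a fixed bound, Taylor's formula gives $0\le\sigma(z)-u|\nabla\sigma(z)|+Cu^r$. Take $u$ to be a small fixed multiple of $\sigma(z)^{1/r}$, or let $u\to0$ if $\sigma(z)=0$. This proves the first claim. Hence the gradients of $(\sigma+\epsilon)^{1/r}$ are bounded uniformly in $\epsilon>0$, which proves the second. □

A function $\delta:U\to[0,M]$, where $M\ge1$, is an **$M$-gauge** if

$$\delta(w)\le M\big(\delta(z)+|w-z|\big)\qquad(w,z\in U).$$

The maximum of two $M$-gauges is an $M$-gauge. If $U$ is a cube and $\|u\|_{p,U}<\infty$, then

$$\delta_p[u](z):=\max_{|\gamma|<p}|\partial^\gamma u(z)|^{1/(p-|\gamma|)}$$

is a gauge, with a constant that depends only on $p$, $U$ and a bound for $\|u\|_{p,U}$. This follows from the Taylor estimate $|\partial^\gamma u(w)|\le C(\delta_p[u](z)+|w-z|)^{p-|\gamma|}$.

**Lemma 2.2.** *Let $1<r\le2$ and $\rho>0$, and let $\delta$ be an $M$-gauge on a cube $U\subset\mathbb R^N$. Let $I(w)\subset\mathbb R$, $w\in U$, be convex sets such that $0\in I(w)$ whenever $\delta(w)=0$. Suppose that for each $z$ with $\delta(z)>0$ there is a function $v_z$ with $\|v_z\|_{r,B(0,\rho)}\le M$ and*

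$$u_z(w):=\delta(z)^r\,v_z\Big(\frac{w-z}{\delta(z)}\Big)\in I(w)\qquad\text{for }w\in V_z:=U\cap B(z,\rho\delta(z)).$$

*Then there is a function $u$ with $u(w)\in I(w)$ on $U$ and $\|u\|_{r,U}\le C(N,r,M,\rho)$.*

*Proof.* We may assume $\rho\le1/(2M)$. Then $\delta(z)/(2M)\le\delta\le2M\delta(z)$ on $V_z$. By Vitali's covering lemma, there are points $z_i$, with $\delta_i:=\delta(z_i)>0$, such that the balls $B(z_i,\rho\delta_i/20)$ are disjoint and the balls $B(z_i,\rho\delta_i/4)$ cover $\{\delta>0\}$. Fix a smooth $\eta\ge0$, supported in $B(0,\rho/2)$ and equal to $1$ on $B(0,\rho/4)$. Put $\eta_i(w)=\eta((w-z_i)/\delta_i)$ and

$$u=\frac{\sum_i\eta_iu_{z_i}}{\sum_i\eta_i}\quad\text{on }\{\delta>0\},\qquad u=0\quad\text{elsewhere}.$$

If $\eta_i$ does not vanish identically on $V_z$, then $\delta_i$ is comparable to $\delta(z)$. By disjointness, the number of such $i$ is bounded. Thus $u(w)\in I(w)$ by convexity. Since the denominator is at least $1$, we have on $V_z$

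$$|u|\le C\delta(z)^r,\qquad|\nabla u|\le C\delta(z)^{r-1},\qquad|\nabla u(w)-\nabla u(w')|\le C|w-w'|^{r-1}.$$

If $\delta(w)=0$, then $\delta(z)\le M|z-w|$ for all $z$, so $u$ is differentiable at $w$ with $\nabla u(w)=0$.

Finally, let $w,z\in U$. If $w\in V_z$ or $z\in V_w$, the third estimate applies. Otherwise $\delta(w),\delta(z)\le|w-z|/\rho$, and the second estimate gives $|\nabla u(w)-\nabla u(z)|\le C|w-z|^{r-1}$. □

## 3. Constraint qualifications for multiplier functions

### 3.1. A characterization for cone-convex systems

For the next proposition, let $X$ be a Hilbert space, $C\subset X$ a closed convex set and $S$ a closed convex cone in a normed space. Let $h$ be $S$-convex on $X$, with $\lambda h$ lower semicontinuous for each $\lambda\in S^+$. Assume that $A=C\cap h^{-1}(-S)$ is nonempty, and let $P$ be the metric projection onto $A$.

**Proposition 3.1.** *The following statements are equivalent:*

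*(i) there is a continuous map $\Lambda:X\to S^+$ such that*
$$\Lambda(z)h(x)\ge\langle z-Pz,\,x-Pz\rangle\qquad(z\in X,\ x\in C);$$

*(ii) for every Hilbert space $W$ and every function $\varphi$ on $X\times W$ that has a Lipschitz gradient and is nonnegative on $A\times W$, there is a continuous map $\lambda:X\times W\to S^+$ with $\varphi(x,w)+\lambda(x,w)h(x)\ge0$ on $C\times W$.*

*The equivalence remains true if "continuous" is replaced by "locally Lipschitz".*

*Proof.* (i) ⟹ (ii) Let $L>0$ be a Lipschitz constant of $\nabla\varphi$. Put $z=x-\nabla_x\varphi(x,w)/L$ and $p=Pz$. For $x\in C$,

$$0\le\varphi(p,w)\le\varphi(x,w)+\langle\nabla_x\varphi(x,w),p-x\rangle+L|p-x|^2=\varphi(x,w)+L\langle z-p,x-p\rangle .$$

So $\lambda(x,w)=L\Lambda(z)$ works.

(ii) ⟹ (i) Apply (ii) to the DC function $\varphi(x,z)=\frac12|x-z|^2-\frac12\operatorname{dist}(z,A)^2$ on $X\times X$. Let $p=Pz$, $x\in C$ and $x_u=p+u(x-p)$, where $0<u<1$. By $S$-convexity and $h(p)\in-S$,

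$$0\le\varphi(x_u,z)+\lambda(x_u,z)h(x_u)\le-u\langle z-p,x-p\rangle+\tfrac{u^2}2|x-p|^2+u\,\lambda(x_u,z)h(x).$$

Dividing by $u$ and letting $u\to0$ gives (i) with $\Lambda(z)=\lambda(Pz,z)$. □

Without continuity, (i) follows from the Farkas-Minkowski condition [5, Corollary 3.7]. Continuity is a real restriction, as the following example shows.

**Example 3.2.** On $\mathbb R^5$, with variables $(x_1,x_2,x_3,u,v)$, let $S=\mathbb R^2_+$ and

$$h_1=x_3+x_1^2,\qquad h_2=x_3+x_2^2,\qquad\varphi=-x_3-2x_1u^2-2x_2v^2+(u^2+v^2)^2 .$$

Slater's condition holds, and hence so does (CC). On $A$ we have $\varphi\ge(\max\{|x_1|,|x_2|\}-u^2-v^2)^2\ge0$.

Suppose that $\lambda$ is a continuous multiplier function. At $(u^2,0,-u^4,u,0)$, $u\ne0$, we have $\varphi=h_1=0>h_2$. This forces $\lambda_2=0$, and varying $x_3$ in both directions gives $\lambda_1=1$. By symmetry, $\lambda=(0,1)$ at $(0,v^2,-v^4,0,v)$, $v\neq0$. Both curves tend to the origin, which is a contradiction.

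### 3.2. Nondegenerate systems

Let $f,g,h\in\mathrm{Lip}^s$ with $s>1$. We use a version of the reduction and nondegeneracy conditions of [1].

**Definition 3.3.** The system $h(x)\in-S$ is **nondegenerate** at $\bar x\in A$ if there are a closed convex cone $K\subset\mathbb R^p$, $p\ge0$, and linear maps $T(x):\mathbb R^m\to\mathbb R^p$, of class $\mathrm{Lip}^s$ in $x$, such that $Y(x):=-T(x)h(x)$ has the following properties:

(a) $Y(\bar x)=0$ and $DY(\bar x)$ is onto;

(b) for $x$ near $\bar x$, $T(x)S\subset K$, and $Y(x)\in K$ implies $x\in A$.

We fix one such reduction at each contact point $\bar x$, and we complete $Y$ to a $\mathrm{Lip}^s$ chart $(w,Y)$ centred at $\bar x$. If (F1) holds, then $\varphi(w,Y)\ge0=\varphi(0)$ for small $(w,Y)$ with $Y\in K$. Therefore

$$\bar\mu:=\nabla_Y\varphi(0)\in K^+ .$$

We call $\bar\mu$ the **reduced KKT multiplier**. It is a **smooth boundary point** of $K^+$ if it lies on the boundary and, in suitable orthonormal coordinates, $K^+$ coincides near $\bar\mu$ with the epigraph of a $C^\infty$ function.

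**Example 3.4.** (a) Let $S=\mathbb R^m_+$, let $T$ be the projection onto the active coordinates and let $K=\mathbb R^p_+$. The system is nondegenerate if the active gradients are linearly independent. Let $\nu$ be the number of active constraints with zero KKT multiplier.

(b) Let $S$ be the cone of positive semidefinite $N\times N$ matrices and let $G=-h$. Choose a basis in which $G(\bar x)=\operatorname{diag}(D,0)$ with $D$ positive definite. Put

$$T(x)Z=E(x)^{\top}ZE(x),\qquad E=\begin{pmatrix}-G_{11}^{-1}G_{12}\\ I\end{pmatrix}.$$

Then $Y$ is the Schur complement of $G_{11}$, and $K$ is a semidefinite cone. The system is nondegenerate under the usual condition that $DG_{22}(\bar x)$ is onto. Let $\nu=N-\operatorname{rank}G(\bar x)-\operatorname{rank}\bar\mu$.

In both cases, $\bar\mu$ is interior to $K^+$ when $\nu=0$, and it is a smooth boundary point when $\nu=1$.

## 4. Generalized Farkas lemmas with multiplier functions

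We first treat a half-space, and then reduce cone constraints to this case.

### 4.1. The case of a half-space

In this subsection, $2<s\le4$ and $r=s/2$. Thus $1<r\le2$ and $r+1\le s$. Points of $\mathbb R^d\times\mathbb R$ are written $(x,t)$. A **multiplier** of $\varphi$ is a function $\sigma\ge0$ such that $\varphi\ge t\sigma$, for both signs of $t$.

The first lemma allows us to replace the variable $t$ in a multiplier by another variable, at the cost of a small square.

**Lemma 4.1.** *Let $\kappa>0$, and let $\sigma_j\ge0$ be bounded in $\mathrm{Lip}^r$ on a cube of $\mathbb R^d\times\mathbb R$, with $\sigma_j(0)\to0$. For large $j$ there are functions $\hat\sigma_j\ge0$, bounded in $\mathrm{Lip}^r$ on a fixed cube, such that*

$$t\,\sigma_j(x,t)+\kappa(t-y)^2\ge t\,\hat\sigma_j(x,y)\tag{1}$$

*for all $(x,t,y)$ in a fixed cube.*

*Proof.* We omit the index $j$. By Lemma 2.1, $\ell=\sigma^{1/r}$ is $L$-Lipschitz on a fixed cube, with $L$ independent of $j$. Define

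$$\delta(x,y)=\big(\sigma(x,y)+|y|^r\big)^{1/r},\qquad\hat\ell=\big(\delta-(L+1)y\big)^+,\qquad\hat\sigma=\hat\ell^{\,r}.$$

Then $\ell\le\delta\le\ell+|y|$, and $\delta$ is $(L+1)$-Lipschitz, so it is a gauge.

We first bound $\hat\sigma$. It vanishes where $\delta=0$. Let $\delta_0=\delta(z_0)>0$, and use the variable $\zeta=(z-z_0)/\delta_0$. The function $\delta_0^{-r}(\sigma+|y|^r)$ equals $1$ at $\zeta=0$, and its gradient there is bounded by Lemma 2.1. The Hölder constant of its gradient is unchanged by the rescaling. So on a fixed ball this function is bounded in $\mathrm{Lip}^r$ and is at least $1/2$. The function $y/\delta_0$ is affine in $\zeta$ with bounded coefficients, and $u\mapsto(u^+)^r$ is of class $\mathrm{Lip}^r$. Hence $\delta_0^{-r}\hat\sigma$ is bounded in $\mathrm{Lip}^r$ on that ball. Lemma 2.2, with $I(w)=\{\hat\sigma(w)\}$, gives the required bound.

We now prove (1). Suppose first that $|t-y|\le|y|$, so that $|\ell(x,t)-\ell(x,y)|\le L|y|$.

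- If $y>0$, then $t\ge0$ and $\hat\ell(x,y)\le(\ell(x,y)-Ly)^+\le\ell(x,t)$.
- If $y<0$, then $t\le0$ and $\hat\ell(x,y)\ge\ell(x,y)+L|y|\ge\ell(x,t)$.
- If $y=0$, then $t=0$.

In each case $t\sigma(x,t)\ge t\hat\sigma(x,y)$.

Suppose next that $|t-y|>|y|$. Then $|t|\le2|t-y|$ and $|\ell(x,t)-\hat\ell(x,y)|\le(2L+2)|t-y|$. Consequently,

$$|t|\,|\sigma(x,t)-\hat\sigma(x,y)|\le4r(L+1)\max\{\ell(x,t),\hat\ell(x,y)\}^{r-1}(t-y)^2 .$$

Since $\sigma_j(0)\to0$, the coefficient of $(t-y)^2$ is at most $\kappa$ on a fixed small cube for all large $j$. □

A family of functions on $\mathbb R^d\times\mathbb R$ is called **admissible** if, on a common cube $Q\times(-R,R)$, its members are bounded in $\mathrm{Lip}^s$ and are nonnegative for $t\ge0$. It is called **$t$-convex** if, in addition, each member $\varphi$ is defined on $Q\times J_\varphi$ for some open interval $J_\varphi\supset(-R,R)$ and satisfies there

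$$\partial_t^2\varphi\ge c_0,\qquad\varphi\ge0\ \text{ for }t\ge0,$$

with a common constant $c_0>0$.

**Proposition 4.2.** *For every $d\ge0$ the following statements hold.*

$(\mathrm I_d)$ *The members of an admissible family have multipliers that are bounded in $\mathrm{Lip}^r$ on a common cube.*

$(\mathrm{II}_d)$ *The members $\varphi$ of a $t$-convex family have multipliers that do not depend on $t$, are bounded in $\mathrm{Lip}^r$ on a common cube $Q'\subset\mathbb R^d$, and are valid on all of $Q'\times J_\varphi$.*

*Proof.* We begin with three observations.

First, to prove either conclusion for a family, it suffices to prove it for some subsequence of every sequence in the family. Indeed, if the conclusion fails, one can choose $\varphi_j$ with no multiplier of the required kind and of norm at most $j$ on the cube of side $1/j$. By the Arzelà-Ascoli theorem, we may then assume that $\varphi_j\to\varphi_\infty$ uniformly, together with all derivatives of order less than $s$. We will discard finitely many terms and shrink the common cube without further comment.

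Second, if $\sigma_j$ are multipliers of $\varphi_j$ that are bounded in $\mathrm{Lip}^r$, then $0\le\varphi_j(0)+t(\partial_t\varphi_j(0)-\sigma_j(0))+Ct^2$ for small $t$ of both signs. Hence

$$\varphi_j(0)\to0\quad\Longrightarrow\quad\sigma_j(0)-\partial_t\varphi_j(0)\to0.\tag{2}$$

Third, for a member $\varphi$ of a $t$-convex family, put $a=\varphi(\cdot,0)\ge0$ and $b=\partial_t\varphi(\cdot,0)$. Then

$$\varphi(x,t)\ge a(x)+b(x)t+\tfrac12c_0t^2\qquad(t\in J_\varphi).\tag{3}$$

So $b(x)$ is a valid value of the multiplier when $b(x)\ge0$, and $0$ is a valid value when $b(x)\le0$. This proves $(\mathrm{II}_0)$.

We prove the other statements in the order $(\mathrm I_0),(\mathrm{II}_1),(\mathrm I_1),(\mathrm{II}_2),\dots$

*Step 1: elimination of a variable.* Let $d\ge1$, and let $(\varphi_j)$ be admissible, with $\varphi_\infty(0)=0$ and $\partial_1^2\varphi_\infty(0)>0$. Since $\varphi_\infty(\cdot,0)\ge0$, we have $\partial_1\varphi_\infty(0)=0$. Write $x=(x_1,x')$. By (IF), there are $\xi_j(x',t)$, bounded in $\mathrm{Lip}^{s-1}$, with $\partial_1\varphi_j(\xi_j,x',t)=0$ and $\xi_j(0)\to0$. Put $\psi_j(x',t)=\varphi_j(\xi_j,x',t)$. Then

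$$\nabla\psi_j=\nabla_{x',t}\varphi_j,\qquad\partial_t^2\psi_j=\partial_t^2\varphi_j-\frac{(\partial_1\partial_t\varphi_j)^2}{\partial_1^2\varphi_j},\tag{4}$$

where the right-hand sides are evaluated at $(\xi_j,x',t)$. The first formula shows that $\nabla\psi_j$ is bounded in $\mathrm{Lip}^{s-1}$. So $(\psi_j)$ is admissible, with $d-1$ in place of $d$.

On a fixed cube, $\varphi_j-\psi_j\ge c(x_1-\xi_j)^2$ and $|\partial_1\varphi_j|\le C|x_1-\xi_j|$. Hence, for some $c_1>0$,

$$\varphi_j\ge\psi_j+c_1(\partial_1\varphi_j)^2.\tag{5}$$

*Step 2: a special case of $(\mathrm{II}_d)$.* Assume $(\mathrm I_{d-1})$ and $(\mathrm{II}_{d-1})$. We prove the conclusion of $(\mathrm{II}_d)$ for a $t$-convex sequence whose limit satisfies

$$\max\{\varphi_\infty,\ \partial_t\varphi_\infty,\ \partial_1^2\varphi_\infty,\dots,\partial_d^2\varphi_\infty\}>0\quad\text{at the origin}.\tag{6}$$

If $\partial_t\varphi_\infty(0)>0$, take $\sigma_j=b_j$.

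If $\varphi_\infty(0)>0$, choose $\epsilon>0$ such that $a_j\ge2\epsilon^2/c_0$ on a fixed cube. Let $\omega\ge0$ be smooth, with $\omega(b)=0$ for $b\le-\epsilon$ and $|\omega(b)-b|\le2\epsilon$ for $b\ge-\epsilon$. Take $\sigma_j=\omega(b_j)$. Where $b_j\le-\epsilon$, the value $0$ is valid. Elsewhere, (3) gives $\varphi_j-t\sigma_j\ge a_j-2\epsilon|t|+\frac12c_0t^2\ge0$.

In the remaining case, $\varphi_\infty(0)=\partial_t\varphi_\infty(0)=0$, and we may assume $\partial_1^2\varphi_\infty(0)>0$. It is now enough to find multipliers $\sigma_j(x)$, bounded in $\mathrm{Lip}^r$, on some fixed cube $(-\rho,\rho)^{d+1}$. Indeed, by (2) we then have $|\sigma_j-b_j|<c_0\rho/2$ for $x$ in a smaller cube. So the convex function $t\mapsto\varphi_j(x,t)-t\sigma_j(x)$ attains its minimum over $J_{\varphi_j}$ inside $(-\rho,\rho)$, where it is nonnegative.

Let $\psi_j$ be as in Step 1. If $\partial_1\partial_t\varphi_\infty(0)=0$, then by (4) the sequence $(\psi_j)$ is $t$-convex on a small cube. By (5), the multipliers of $\psi_j$ given by $(\mathrm{II}_{d-1})$ are also multipliers of $\varphi_j$.

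If $\partial_1\partial_t\varphi_\infty(0)\ne0$, then (IF) gives $\tau_j(x)$, bounded in $\mathrm{Lip}^{s-1}$, with $\partial_1\varphi_j(x,\tau_j(x))=0$ and $\tau_j(0)\to0$. On a fixed cube $|\partial_1\varphi_j(x,t)|\ge c|t-\tau_j(x)|$. So (5) yields $\varphi_j\ge\psi_j+\kappa(t-\tau_j)^2$ for some $\kappa>0$.

Let $\sigma_j'(x',t)$ be the multipliers of $\psi_j$ given by $(\mathrm I_{d-1})$. We have $\psi_j(0)\to0$ and $\partial_t\psi_j(0)\to0$, so $\sigma'_j(0)\to0$ by (2). Lemma 4.1, with $y=\tau_j(x)$, gives

$$\varphi_j(x,t)\ge t\sigma'_j(x',t)+\kappa\big(t-\tau_j(x)\big)^2\ge t\,\hat\sigma'_j\big(x',\tau_j(x)\big).$$

The last factor is nonnegative and independent of $t$. It is bounded in $\mathrm{Lip}^r$ because $s-1\ge r$.

*Step 3: proof of $(\mathrm{II}_d)$.* For a member $\varphi$ of a $t$-convex family, put

$$\delta=\max\{\delta_s[a],\ \delta_r[b]\}.$$

These are gauges on $Q$ with a common constant. For $x_0\in\frac12Q$ with $\delta_0=\delta(x_0)>0$, set

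$$\tilde\varphi(x,t)=\delta_0^{-s}\,\varphi(x_0+\delta_0x,\ \delta_0^{\,r}t),\qquad t\in\delta_0^{-r}J_\varphi .$$

We claim that all these functions together form a $t$-convex family. They are defined on a common cube because $\delta_0$ is bounded, and $\partial_t^2\tilde\varphi\ge c_0$ because $2r=s$.

The rescaling multiplies $\partial_x^\gamma\partial_t^l\varphi$ by $\delta_0^{|\gamma|+rl-s}$. If $l=0$, or if $l=1$ and $|\gamma|\le1$, the rescaled derivative has modulus at most $1$ at the origin, by the definition of $\delta$. Moreover, one of these derivatives has modulus exactly $1$. In all other cases $|\gamma|+rl-s\ge0$, since $r\le2$. The Hölder constants of the derivatives of top order are multiplied by at most $C\delta_0^{(r-1)l}$. So the functions $\tilde\varphi$ are bounded in $\mathrm{Lip}^s$, and the claim follows.

Every limit $\varphi_\infty$ of such functions satisfies (6). Suppose not. Since $\varphi_\infty\ge0$ for $t\ge0$, its value and gradient at $0$ then vanish. Its Hessian at $0$ is nonnegative on a half-space, hence positive semidefinite. The first $d$ diagonal entries are zero, so all entries other than $\partial_t^2\varphi_\infty(0)$ vanish. If $s>3$, the cubic Taylor term of $\varphi_\infty(\cdot,0)\ge0$ is then nonnegative and odd, so it vanishes as well. This contradicts the fact that one of the derivatives listed above has modulus $1$.

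By Step 2 and the first observation, the conclusion of $(\mathrm{II}_d)$ holds for the family of all $\tilde\varphi$. If $\tilde\sigma$ is the multiplier of $\tilde\varphi$, then $\delta_0^r\tilde\sigma((x-x_0)/\delta_0)$ belongs to the convex set

$$I(x)=\{\sigma\ge0\mid\varphi(x,t)\ge\sigma t\ \text{ for all }t\in J_\varphi\}.$$

If $\delta(x)=0$, then $b(x)=0$ and $0\in I(x)$. Lemma 2.2 on $\frac12Q$ now gives $(\mathrm{II}_d)$.

*Step 4: proof of $(\mathrm I_d)$.* Assume $(\mathrm{II}_d)$ and, if $d\ge1$, $(\mathrm I_{d-1})$. Consider first an admissible sequence whose limit has a nonzero second-order Taylor polynomial at $0$.

- If $\varphi_\infty(0)>0$, take $\sigma_j=0$.
- If $\partial_t\varphi_\infty(0)>0$, take $\sigma_j=\int_0^1\partial_t\varphi_j(x,ut)\,du$. Then $\varphi_j-t\sigma_j=\varphi_j(x,0)\ge0$.
- Otherwise the value and gradient of $\varphi_\infty$ vanish at $0$, and its Hessian has a positive diagonal entry. If this entry is $\partial_t^2\varphi_\infty(0)$, use $(\mathrm{II}_d)$. If it is another one, use Step 1, $(\mathrm I_{d-1})$ and (5).

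So the conclusion of $(\mathrm I_d)$ holds for such a sequence.

Now let $\varphi$ belong to an arbitrary admissible family on a cube $U$, and put $\delta=\delta_{r+1}[\varphi]$. Since $2<r+1\le\min\{s,3\}$, these are gauges with a common constant, and they involve the derivatives of order at most $2$. For $z_0=(x_0,0)\in\frac12U$ with $\delta_0=\delta(z_0)>0$, set

$$\tilde\varphi(z)=\delta_0^{-r-1}\varphi(z_0+\delta_0z).$$

The derivatives of $\tilde\varphi$ of order at most $2$ at the origin have maximum modulus $1$. The third derivatives, if $s>3$, are multiplied by $\delta_0^{2-r}$, and the top Hölder constants by $\delta_0^{s-r-1}$. Both factors are bounded.

So the functions $\tilde\varphi$ form an admissible family, and all its limits are of the kind just treated. They therefore have multipliers $\tilde\sigma$ that are bounded in $\mathrm{Lip}^r$ on a common ball $B(0,\rho_0)$. Then $\delta_0^r\tilde\sigma((z-z_0)/\delta_0)$ is a multiplier of $\varphi$ on $B(z_0,\rho_0\delta_0)$.

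Let $z=(x,t)\in\frac12U$ with $\delta(z)>0$, and fix a small $\rho>0$ that depends only on $\rho_0$ and the gauge constant.

- If $|t|\le2\rho\delta(z)$, then $\delta(x,0)$ is comparable to $\delta(z)$, and $B(z,\rho\delta(z))\subset B((x,0),\rho_0\delta(x,0))$. We use the multiplier just constructed at $(x,0)$.
- If $t>2\rho\delta(z)$, then $0$ is a multiplier on $B(z,\rho\delta(z))$.
- If $t<-2\rho\delta(z)$, then on that ball $|\varphi|\le C\delta(z)^{r+1}$ and the last coordinate is below $-\rho\delta(z)$. So the constant $C\rho^{-1}\delta(z)^r$ is a multiplier there.

Lemma 2.2, with $I(x,t)=\{\sigma\ge0\mid\varphi(x,t)\ge\sigma t\}$, completes the proof. □

### 4.2. Cone constraints

The next lemma handles low regularity and arbitrary cones.

**Lemma 4.3.** *Let $K\subset\mathbb R^n$ be a closed convex cone and $0<\theta\le1$. If $\nabla\varphi$ is $\theta$-Hölder on $\mathbb R^n$ and $\varphi\ge0$ on $K$, then there is a $\theta$-Hölder map $\sigma:\mathbb R^n\to K^+$ with $\varphi(x)\ge\langle\sigma(x),x\rangle$ for all $x$.*

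*Proof.* Choose $L>0$ with $\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+L|y-x|^{1+\theta}$ for all $x,y$. Given $x$, let $y$ minimize $\langle\nabla\varphi(x),y\rangle+\frac L{1+\theta}|y-x|^{1+\theta}$ over $K$. Put

$$e=x-y,\qquad J(e)=|e|^{\theta-1}e,\qquad\sigma=\nabla\varphi(x)-LJ(e).$$

By optimality, $\sigma\in K^+$ and $\langle\sigma,y\rangle=0$. Hence $0\le\varphi(y)\le\varphi(x)+\langle\sigma,y-x\rangle=\varphi(x)-\langle\sigma,x\rangle$.

Let $\Delta$ denote the difference between the values that correspond to two points $x$. The symmetric matrix $DJ(e)$ has its eigenvalues between $\theta|e|^{\theta-1}$ and $|e|^{\theta-1}$. Integration along a segment gives

$$\langle\Delta J,\Delta e\rangle\ge\theta|\Delta J||\Delta e|,\qquad|\Delta J|\le C|\Delta e|^\theta .$$

Also $\langle\Delta\sigma,\Delta y\rangle\le0$. Therefore

$$-|\Delta\sigma||\Delta x|\le\langle\Delta\sigma,\Delta e\rangle\le\big(2|\Delta\nabla\varphi|-\theta|\Delta\sigma|\big)|\Delta e| .$$

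If $|\Delta x|<\theta|\Delta e|/2$, this gives $|\Delta\sigma|\le(4/\theta)|\Delta\nabla\varphi|$. Otherwise, $|\Delta\sigma|\le|\Delta\nabla\varphi|+L|\Delta J|\le C|\Delta x|^\theta$. □

We can now prove the main result. Convexity of the data is not needed for it.

**Theorem 4.4 (Exact Farkas lemma).** *Let $s>1$ and $\alpha\in\mathbb R$, and let $f,g,h$ be of class $\mathrm{Lip}^s$ on $\mathbb R^n$. Assume that the system $h(x)\in-S$ is nondegenerate at every contact point. Then* (F1) *holds if and only if there is a multiplier function. In this case, one can be chosen of class $\mathrm{Lip}^r$, where*

*(i) $r=s-1$, if every reduced KKT multiplier is interior to its cone $K^+$;*

*(ii) $r=\min\{s-1,\ s/2,\ 2\}$, if every reduced KKT multiplier is an interior point or a smooth boundary point of $K^+$;*

*(iii) $r=\min\{s-1,\ 1\}$, in general.*

*Proof.* Clearly (MF) implies (F1). Assume (F1). At each point, the values of $\lambda$ allowed by (MF) form a convex set. By a smooth partition of unity, it suffices to construct $\lambda$ near each point $\bar x$.

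If $\bar x\notin A$, some $\lambda\in S^+$ satisfies $\lambda h(\bar x)>0$, and a large constant multiple of it works. If $\varphi(\bar x)>0$, take $\lambda=0$.

Let $\bar x$ be a contact point, with its chart $(w,Y)$. It suffices to find, near the origin, a map $\lambda_0$ of class $\mathrm{Lip}^r$ such that

$$\lambda_0(w,Y)\in K^+,\qquad\varphi(w,Y)\ge\langle\lambda_0(w,Y),Y\rangle .\tag{7}$$

Indeed, $\lambda=T^*\lambda_0$ then takes values in $S^+$, and $\lambda h=-\langle\lambda_0,Y\rangle$.

Multiply $\varphi$ by a nonnegative cutoff function equal to $1$ near the origin, and apply Lemma 4.3 to the cone $\mathbb R^{n-p}\times K$ with $\theta=\min\{s-1,1\}$. This proves (iii), and also (ii) when $s\le2$.

If $\bar\mu$ is interior to $K^+$, take $\lambda_0=\int_0^1\nabla_Y\varphi(w,uY)\,du$. This map is of class $\mathrm{Lip}^{s-1}$, it lies in $K^+$ near the origin, and $\varphi-\langle\lambda_0,Y\rangle=\varphi(w,0)\ge0$. This proves (i) and covers the interior points in (ii).

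It remains to treat a smooth boundary point when $s>2$. Replacing $s$ by $\min\{s,4\}$, we may assume $s\le4$. Choose orthonormal coordinates $Y=(y,t)$ in which $K^+$ coincides, near $\bar\mu=(\mu_0,\beta(\mu_0))$, with the epigraph of a smooth function $\beta$. The tangent hyperplane at $(\mu,\beta(\mu))$ supports the cone $K^+$, so it passes through $0$. Thus, for $\mu$ near $\mu_0$,

$$(-\nabla\beta(\mu),1)\in K^{++}=K,\qquad\beta(\mu)=\langle\nabla\beta(\mu),\mu\rangle .\tag{8}$$

Consider the function

$$\Phi(w,t;y,\mu)=\varphi(w,y,t)-\langle\mu,y\rangle-t\beta(\mu).$$

For $(w,t)=0$, it has the critical point $(y,\mu)=(0,\mu_0)$, with the invertible Hessian

$$\begin{pmatrix}\nabla_y^2\varphi(0)&-I\\-I&0\end{pmatrix}.$$

So for small $(w,t)$ it has a critical point $(y_*,\mu_*)$, of class $\mathrm{Lip}^{s-1}$ in $(w,t)$, and $y_*=-t\nabla\beta(\mu_*)$. Let $\psi(w,t)$ be the critical value. Since $\nabla\psi=(\nabla_{w,t}\Phi)(w,t;y_*,\mu_*)$, the function $\psi$ is of class $\mathrm{Lip}^s$. By (8),

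$$\psi(w,t)=\varphi\big(w,-t\nabla\beta(\mu_*),t\big)\ge0\qquad\text{for small }t\ge0 .$$

Proposition 4.2 gives $\sigma\ge0$ of class $\mathrm{Lip}^{s/2}$ with $\psi\ge t\sigma$ near $0$. As $\psi(0)=0$, we have $\sigma(0)=\partial_t\psi(0)=\partial_t\varphi(0)-\beta(\mu_0)=0$.

Taylor's formula at the critical point gives a constant $M$ such that

$$\Phi\ge\psi-M|y-y_*|^2-\langle\mu-\mu_*,y-y_*\rangle-M|t||\mu-\mu_*|^2 .$$

Put $\mu=\mu_*-(M+1)(y-y_*)$. For small $|t|$ we obtain $\Phi\ge\psi\ge t\sigma$, that is,

$$\varphi(w,y,t)\ge\langle\mu,y\rangle+t\big(\beta(\mu)+\sigma\big).$$

The map $\lambda_0=(\mu,\beta(\mu)+\sigma)$ is of class $\mathrm{Lip}^{s/2}$, takes values in the epigraph of $\beta$ and equals $\bar\mu$ at the origin. So it satisfies (7). □

### 4.3. Optimality of the exponents

The idea of using a nonnegative form that is not a sum of squares to limit regularity comes from [2]. Part (a) below is built from the quartic of Choi and Lam [3].

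**Theorem 4.5.** *(a) There is a quartic polynomial, nonnegative on a half-space $\{t\ge0\}$ of $\mathbb R^4$, for which no multiplier function of the constraint $h=-t$ is twice differentiable at the origin.*

*(b) Let $S\subset\mathbb R^m$ be a pointed closed convex cone, let $h(x)=-x$, and let $\bar\mu\in S^+$ satisfy $\dim(S\cap\bar\mu^\perp)\ge2$. There is a quadratic polynomial, nonnegative on $S$, whose only contact point is $0$, whose KKT multiplier is $\bar\mu$, and which has no multiplier function differentiable at $0$.*

*(c) Let $n\ge4$ and $s>1$. In each case of Theorem 4.4 there are convex $f,g\in\mathrm{Lip}^s$ and a linear $h$ that satisfy the hypotheses and* (F1), *but admit no multiplier function of class $\mathrm{Lip}^{r'}$ with $r'>r$.*

*Proof.* We use the following fact. If $\varphi\ge\langle\lambda,Y\rangle$, then

$$\lambda=\nabla_Y\varphi\quad\text{at every point where }Y=0,\ \varphi=0\text{ and }\lambda\text{ is continuous}.\tag{9}$$

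It is obtained by varying $Y$ in opposite directions.

(a) Let

$$\varphi(u,v,w,t)=w^4+(u^2-t)^2+2v^2(u^2+t)-4vw(u^2-t).$$

For $t\ge0$, put $x=u+\sqrt t$ and $y=u-\sqrt t$. Then $\varphi=w^4+x^2y^2+y^2v^2+v^2x^2-4xyvw$, which is nonnegative by the arithmetic-geometric mean inequality.

Suppose that $\lambda$ is a multiplier function, twice differentiable at $0$. By (9), $\lambda(0)=0$, and so $\nabla\lambda(0)=0$. Hence $\epsilon^{-2}\lambda(\epsilon u,\epsilon v,\epsilon w,\epsilon^2t)$ tends to a positive semidefinite quadratic form $q(u,v,w)$ as $\epsilon\to0$. The same scaling multiplies $\varphi$ by $\epsilon^4$, so $\varphi\ge tq$ on $\mathbb R^4$.

Now $\varphi$ vanishes at $(1,0,0,1)$ and $(0,-1,1,1)$. Thus $(1,0,0)$ and $(0,-1,1)$ lie in the kernel of $q$, and $q=c(v+w)^2$. The polynomial $\varphi$ also vanishes at $(0,1,0,0)$ and $(1,1,1,0)$, where $\partial_t\varphi$ equals $2$ and $4$ respectively. By (9), $c=2$ and $4c=4$, which is impossible.

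(b) Choose $e\in\operatorname{int}S^+$ and $\epsilon>0$ such that $\langle e,x\rangle\ge2\epsilon|x|$ on $S$. Let

$$\varphi(x)=\langle\bar\mu,x\rangle+\langle e,x\rangle^2-\epsilon^2|x|^2,$$

and let $V$ be the span of $S\cap\bar\mu^\perp$. Suppose that $\lambda$ is a multiplier function, differentiable at $0$. By (9), $\lambda(0)=\bar\mu$. For $x_0\in S\cap\bar\mu^\perp$, the function $\langle\lambda(x),x_0\rangle$ is nonnegative and vanishes at $0$, so it is $o(|x|)$. Hence $\langle\lambda(x),x\rangle=o(|x|^2)$ on $V$. But $\varphi=-\epsilon^2|x|^2$ on the nonzero subspace $V\cap e^\perp$, a contradiction.

(c) Unused variables can be added to any example. Unless stated otherwise, we take $h=-t$, $S=\mathbb R_+$ and $\alpha=0$. The functions below are DC, either visibly or by the remark in Section 2.

For case (i), let $\varphi=t+((x+t)^+)^s-(x^+)^s$. The contact points are those with $t=0$, and their KKT multipliers are positive. By (9), $\lambda(x,0)=1+s(x^+)^{s-1}$, which is not of class $\mathrm{Lip}^{r'}$ for any $r'>s-1$.

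For cases (ii) and (iii) with $1<s\le2$, let $\varphi=-(t^-)^s$. Then $\lambda=0$ for $t>0$ and $\lambda\ge|t|^{s-1}$ for $t<0$. This excludes every $r'>s-1$.

For case (iii) with $s>2$, use (b) with $S=\mathbb R^2_+$ and $\bar\mu=0$. For case (ii) with $s\ge4$, use (a).

For case (ii) with $2<s<4$, let $q=s/(s-2)$ be the exponent conjugate to $s/2$, and put

$$\varphi(x,y,t)=t^2+2t\big(xy^2+|y|^{2q}\big)+(x^-)^s .$$

Since $2q\ge s$, we have $\varphi\in\mathrm{Lip}^s$. By Young's inequality, $xy^2+|y|^{2q}\ge-(x^-)^{s/2}$. Hence $\varphi\ge(t-(x^-)^{s/2})^2\ge0$ for $t\ge0$.

Suppose that a multiplier function $\lambda$ is of class $\mathrm{Lip}^{r'}$, where we may assume $s/2<r'\le2$. By (9), $\lambda(x,y,0)=2(xy^2+|y|^{2q})$ for $x\ge0$. Taylor's formula at $(0,y,0)$ gives, for small $y$ and small $\xi>0$,

$$0\le\lambda(-\xi,y,0)\le2|y|^{2q}-2\xi y^2+C\xi^{r'}.$$

Take $\xi=2|y|^{2q-2}$ and let $y\to0$. We obtain $r'\le q/(q-1)=s/2$, a contradiction. □

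We do not know whether the bound $2$ in case (ii) can be raised for smoother data when $n$ is $2$ or $3$.

## 5. Duality for DC programs with convex constraints

Let us consider the problem

$$\text{(P)}\qquad\inf\,[f(x)-g(x)]\quad\text{subject to}\quad x\in\mathbb R^n,\ h(x)\in-S,$$

where $f,g$ are convex and $h$ is $S$-convex. Denote by $\mathcal M^r$ the set of maps $\mathbb R^n\to S^+$ of class $\mathrm{Lip}^r$. The next theorem shows that the infimum and the supremum in [5, Proposition 5.2] can be exchanged, with attainment, when the multipliers range over $\mathcal M^r$.

**Theorem 5.1 (Strong duality).** *Let $f,g,h\in\mathrm{Lip}^s$ with $s>1$. Assume that $\alpha:=\inf(\mathrm P)$ is finite and that the constraint is nondegenerate at every solution of* (P). *Let $r$ be given by Theorem 4.4. Then*

$$\inf(\mathrm P)=\max_{\lambda\in\mathcal M^r}\ \inf_{x\in\mathbb R^n}\big[f(x)-g(x)+\lambda(x)h(x)\big].$$

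*If $S=\mathbb R^m_+$, a maximizer $\lambda$ can be chosen so that the unconstrained global minimizers of $f-g+\lambda h$ are exactly the solutions of* (P).

*Proof.* Since $\lambda h\le0$ on $A$, the inner infimum never exceeds $\alpha$. Theorem 4.4 gives $\lambda\in\mathcal M^r$ for which it is at least $\alpha$.

Let $S=\mathbb R^m_+$. Let $\omega$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. Put $\hat\lambda_i=\lambda_ie^{h_i}+\omega(h_i)$. Then $\hat\lambda\in\mathcal M^r$ and

$$\varphi+\hat\lambda h=(\varphi+\lambda h)+\sum_i\lambda_ih_i(e^{h_i}-1)+\sum_i\omega(h_i)h_i .$$

All the terms on the right are nonnegative. They vanish together exactly when $x\in A$, $\varphi(x)=0$ and $\lambda_i(x)h_i(x)=0$ for every $i$. The last condition follows from the first two by (MF). □

For a single convex constraint, Slater's condition is the only qualification needed.

**Corollary 5.2 (S-lemma for smooth DC functions).** *Let $f,g,h:\mathbb R^n\to\mathbb R$ be convex and locally of class $C^{3,1}$, with $h(x_0)<0$ for some $x_0$. For $\alpha\in\mathbb R$, the following statements are equivalent:*

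(SF1) $h(x)\le0\ \Longrightarrow\ f(x)-g(x)\ge\alpha$;

(SF2) *there is a function $\lambda\ge0$, locally of class $C^{1,1}$, with $f-g+\lambda h\ge\alpha$ on $\mathbb R^n$;*

(SF3) *there are locally Lipschitz functions $u,v$ with $f-g-\alpha=u^2-v^2h$ on $\mathbb R^n$.*

*For $n\ge4$, the class $C^{1,1}$ in* (SF2) *cannot be replaced by $C^2$, even when the data are $C^\infty$.*

*Proof.* By convexity and Slater's condition, $\nabla h\ne0$ on $\{h=0\}$. So the system is nondegenerate at every feasible point, and $\nu\le1$ in Example 3.4(a). Theorem 4.4(ii) with $s=4$ gives (SF1) ⟹ (SF2).

If (SF2) holds, put $u=(\varphi+\lambda h)^{1/2}$ and $v=\lambda^{1/2}$. These functions are locally Lipschitz by Lemma 2.1, which gives (SF3). Clearly (SF3) implies (SF1). The last assertion follows from Theorem 4.5(a). □
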